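# On the Limits of Stability in Iterative Retraining: Exact Worst-Case Error and Linear-Time Collapse of Gaussian Location Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertrand et al. (2024) proved that retraining a generative model on $n$ real samples and $\lambda n$ of its own samples is locally stable when $\lambda$ and the approximation error $\varepsilon$ of the model class are small. We determine the best possible guarantee in terms of these two quantities for maximum likelihood over Gaussians $\mathcal N(\theta,I_d)$ whose mean lies in an arbitrary closed set. Training on real data alone always gives error $\varepsilon+O(\sqrt{d/n})$. Retraining multiplies $\varepsilon$ by exactly $(1+\lambda)/(1-\lambda)$ in the worst case when $\lambda<1$, and a model class that does not depend on $n$ comes arbitrarily close to this error within $O(n)$ generations. For every $\lambda>1$, we construct a well-specified class on which retraining diverges almost surely. Its mean squared error after $t$ generations is of order $t/n$, as if the real data had been discarded. This rate is the fastest possible. The examples have Hausdorff dimension two, and every class of smaller dimension is stable for exponentially many generations.

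| | $\lambda<1$ | $\lambda=1$ | $\lambda>1$ |
|---|---|---|---|
| $\varepsilon=0$ | $0$ | $0$ | $\infty$ |
| $\varepsilon>0$ | $\varepsilon\,\frac{1+\lambda}{1-\lambda}$ | $\infty$ | $\infty$ |

**Table 1.** Exact worst-case Wasserstein error of iterative retraining over Gaussian location models as $n\to\infty$ (Theorem 1).

## 1 Introduction

A model that is repeatedly refitted to its own samples accumulates sampling noise and eventually forgets the data (Shumailov et al., 2023; Alemohammad et al., 2024). The usual remedy is to keep real data in the training set, so that each generation is pulled back towards the truth.

Bertrand et al. (2024) justified this remedy locally. They assume that the population log-likelihood has curvature $\alpha$ at its maximizer and that the Hessian of the log-density is $L$-Lipschitz in the data. If $\lambda(1+L\varepsilon/\alpha)<1/2$, their Theorem 1 gives convergence with infinite samples. Their Theorem 2 bounds the finite-sample error by $O(\sqrt{\log t/n})$, up to optimization error. They leave open whether such conditions are necessary, and what role finite sampling plays.

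Ferbach et al. (2024) extended the infinite-sample theorem to $L\varepsilon<\alpha$ and $\lambda<\alpha/(2L\varepsilon)$, and hence to every $\lambda$ when $\varepsilon=0$. One might therefore expect any fixed share of real data to suffice whenever the model is easy to estimate. We ask:

> *How far, and how fast, can sampling noise alone move a well-trained model away from real data that it sees in every generation?*

**Our Contributions.** We answer this question for Gaussian location models. Their densities are smooth, their dimension is finite, and one round of maximum likelihood has the parametric rate uniformly over the class. Any failure is therefore caused by the iteration.

Our examples combine two ingredients. The first is a fractal curve along which the likelihood of the real data decreases, although every point is fixed by infinite-sample retraining. The second is an arrangement of models near this curve that turns symmetric sampling noise into motion in one direction. The results are as follows.

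- We find the exact worst-case error for all $\lambda$ and $\varepsilon$. It is approached within $O(n)$ generations, and order $n$ generations are necessary (Theorem 1, Proposition 1).
- For every $\lambda>1$, we give a fixed well-specified model that diverges almost surely, at the fastest possible rate in mean square. For well-specified Gaussian location models, the constant $1/2$ in the finite-sample theorem of Bertrand et al. can thus be raised to $1$ and no further (Theorem 2, Proposition 2).
- We show that two is the critical Hausdorff dimension for collapse in subexponential time (Proposition 4).

## 2 Iterative Retraining of Gaussian Location Models

**Notation and convention.** We write $|\cdot|$ for the Euclidean norm. A *model* is a nonempty closed set $\Theta\subset\mathbb R^d$, with $p_\theta=\mathcal N(\theta,I_d)$. The data are Gaussian with identity covariance, and we translate coordinates so that $p_{\rm data}=\mathcal N(0,I_d)$. The Wasserstein distance from $p_\theta$ to $p_{\rm data}$ is then $|\theta|$. A population maximum likelihood parameter $\theta^\star$ is a point of $\Theta$ of least norm, and $\varepsilon=|\theta^\star|$ is the approximation error.

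### 2.1 Preliminaries

We study Algorithm 1 of Bertrand et al. with exact maximum likelihood as the learning procedure. A real sample of size $n$, with mean $\bar x$, is drawn once. Each generation is fitted to this sample together with $m=\lfloor\lambda n\rfloor\ge1$ samples from the preceding generation. Thus

$$
\theta_0\in\arg\min_{\theta\in\Theta}|\theta-\bar x|,\qquad
\theta_{t+1}\in\arg\min_{\theta\in\Theta}\Big\{n|\theta-\bar x|^2+m\Big|\theta-\theta_t-\frac{\xi_t}{\sqrt m}\Big|^2\Big\},\tag{1}
$$

where the $\xi_t$ are independent standard Gaussian vectors. Ties may be broken by any measurable rule.

Like Ferbach et al., we use the global maximizer. Bertrand et al. define their update through the nearest local maximizer, and our lower bounds do not concern that rule. Their finite-sample theorem, however, uses the learner only through an accuracy condition near $\theta^\star$ (their Assumption 3). We verify that condition in Theorem 2.

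The best guarantee available from $\lambda$ and $\varepsilon$ is

$$
\mathcal E(\lambda,\varepsilon)=\inf\Big\{r:\ \lim_{n\to\infty}\sup_{t\ge0}\mathbb P(|\theta_t|>r)=0\ \text{ for every model with approximation error }\varepsilon\Big\}.
$$

The model and its dimension are fixed before $n$ tends to infinity, and $\inf\emptyset=\infty$.

### 2.2 Warm-up with Bounds Valid for Every Model

Two elementary results, proved in Appendix A, set the targets for our examples.

**Proposition 1 (Speed Limit).** *For every model, every $\lambda$ and every $t\ge0$,*
$$\Big(\mathbb E\max_{s\le t}|\theta_s|^2\Big)^{1/2}\le\varepsilon+(2+\sqrt t)\sqrt{d/n}.$$

In particular, $o(n)$ generations cannot increase the error by a constant.

**Proposition 2 (At Least Half of the Data Are Real).**

*i) If $\lambda<1$, then*
$$|\theta_t|\le\frac{1+\lambda}{1-\lambda}\Big(\varepsilon+\frac{2Z_t}{\sqrt n}\Big),\qquad \mathbb EZ_t^2\le d.$$
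*With probability at least $1-\delta$, we have $Z_t\le\sqrt d+\sqrt{2\log((t+2)^2/\delta)}$ for all $t$.*

*ii) If $\lambda=1$ and $\varepsilon=0$, then for each $\delta>0$ there is $C=C(d,\delta)$ such that $\mathbb P(|\theta_t|>C/\sqrt n)\le\delta$ for all $n$ and $t$.*

The proofs of Proposition 1 and Proposition 2 i) allow every error to point in the worst direction. Since the $\xi_t$ are independent and symmetric, this looks wasteful. We show next that neither the factor $(1+\lambda)/(1-\lambda)$ nor the growth $\sqrt{t/n}$ can be improved.

## 3 Instability of Iterative Retraining

### 3.1 Curves of Fixed Points under no Statistical Error

With infinite samples, retraining sends $\theta$ to a minimizer of $|\theta'|^2+\lambda|\theta'-\theta|^2$. Hence $\theta$ is a fixed point when

$$|\theta|^2-|\theta'|^2\le\lambda|\theta-\theta'|^2\qquad\text{for all }\theta'\in\Theta.\tag{2}$$

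An isolated bad fixed point does little harm, because noise of size $n^{-1/2}$ is unlikely to reach it. We need a whole curve of fixed points starting at $\theta^\star$. On a smooth curve, (2) forces $|\theta|$ to be constant, so the curve must be rough.

**Definition.** Let $I=[0,X]$ or $I=[0,\infty)$. A *track of slope $\kappa>0$* is a map $\Gamma$ from $I$ to a finite-dimensional Euclidean space such that, for some $A<\infty$,

$$|\Gamma(x)|^2=\varepsilon^2+\kappa x,\qquad |x-x'|\le|\Gamma(x)-\Gamma(x')|^2\le A|x-x'|.\tag{3}$$

If $\kappa<\lambda$, every point of the model $\Gamma(I)$ satisfies (2).

**Proposition 3 (Existence of Tracks).**

*i) If $\lambda>1$ and $\varepsilon\ge0$, there is a track on $[0,\infty)$ with slope in $(1,\lambda)$.*

*ii) Let $\lambda\le1$, $\varepsilon>0$ and $r<\varepsilon(1+\lambda)/(1-\lambda)$, where the bound is $\infty$ for $\lambda=1$. There is a track on some $[0,X]$ with slope less than $\lambda$ and $|\Gamma(X)|>r$.*

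The proof is in Appendix B. The first track is a finite-dimensional substitute for the Wiener helix $x\mapsto\mathbf 1_{[0,x]}\in L^2$. The second is obtained from it by stereographic projection.

### 3.2 Collapse under Statistical Error

A track does not give the noise a preferred direction, and the real data favor moving back along it. To reverse this preference, we place a chain of small clusters next to the track. Consecutive clusters are several standard deviations of the noise apart.

Each cluster has three points. One of them, the *gate*, is slightly closer to the preceding cluster, so nearly all backward moves start there. Forward moves have comparable probability from all three points. The other two points lie on either side of the gate, and maximum likelihood usually prefers one of them. The gate is therefore seldom occupied, and forward moves dominate. Including such a chain at every scale gives one model that works for all large $n$.

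**Theorem 1 (Exact Worst-Case Error).** *The function $\mathcal E$ is given by Table 1. Moreover, for each $0\le r<\mathcal E(\lambda,\varepsilon)$ there is a compact model $\Theta$ of Hausdorff dimension $2$, with approximation error $\varepsilon$ and a unique $\theta^\star$, that has the following properties.*

*i) There are $c,C>0$ such that, for all large $n$,*
$$\mathbb P\Big(|\theta_t|>r\ \text{ for all }\ Cn\le t\le e^{n^{1/4}}\Big)\ge c.$$

*ii) For each $\delta>0$ there is $C$ such that, for all large $n$, this probability is at least $1-\delta$ for some submodel $\Theta_n\subset\Theta$ that contains $\theta^\star$ and has at most $Cn$ points.*

Thus, when $\varepsilon>0$, every positive proportion of synthetic data can cause an excess error that does not vanish with $n$. The curvature assumptions of Bertrand et al. exclude these models. Theorem 1 shows that small $\lambda$ and small $\varepsilon$ cannot replace those assumptions.

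For $\lambda>1$, even those assumptions do not prevent eventual divergence.

**Theorem 2 (Divergence of a Well-Specified Model).** *For every $\lambda>1$ there are a model $\Theta\ni0$ of Hausdorff dimension $2$ and constants $c,n_0>0$ such that the following holds for all $n\ge n_0$.*

*i) Whatever the real sample and the initial parameter, $|\theta_t|\to\infty$ almost surely.*

*ii) With probability at least $c$, we have $|\theta_t|^2\ge ct/n$ for all $t$. Consequently,*
$$\frac{c^2t}{n}\le\mathbb E|\theta_t|^2\le\frac{9dt}{n}\qquad(t\ge1).$$

*iii) The enlarged model $\Theta\cup\{|\theta|\le1\}$ satisfies Assumptions 1 and 2 of Bertrand et al. with $L=0$, $\alpha=1$ and $\varepsilon=0$. At each sample size it satisfies their Assumption 3 with no optimization error. Statement i) remains true for it, and $\liminf_t|\theta_t|^2/t>0$ with positive probability.*

For comparison, an unconstrained Gaussian mean that is retrained on synthetic data only has mean squared error $d/n+dt/m$. Part ii) gives the same order while all the real data are retained, and they may form $49.9\%$ of each training set.

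In part iii), infinite-sample retraining is a contraction on the unit ball, yet an $O(\sqrt{\log t})$ error bound cannot hold with probability arbitrarily close to one. So the extension to all $\lambda$ by Ferbach et al. has no finite-sample counterpart valid for all $t$. For $\lambda<1$ and $\varepsilon=0$, Proposition 2 provides such a bound for every Gaussian location model.

Both theorems are proved in Appendices C and D. The next result, proved in Appendix E, shows that the roughness of the examples is necessary.

**Proposition 4 (Thin or Smooth Models Are Stable for a Long Time).** *Suppose that $\Theta$ has zero two-dimensional Hausdorff measure, or is a $C^\infty$ submanifold without boundary. For every $\lambda>0$ and $r>\varepsilon$ there is $c>0$ such that, for large $n$,*
$$\mathbb P\Big(\max_{t\le e^{cn}}|\theta_t|>r\Big)\le e^{-cn}.$$

By Theorem 1 ii), this bound is not uniform over models, even over finite subsets of a fixed ball.

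## 4 Related Work

**Stability of Retraining.** Besides Bertrand et al. (2024) and Ferbach et al. (2024), Gillman et al. (2024) enlarge the admissible range of $\lambda$ by correcting the synthetic samples. Hardt (2026) obtains population-level stability from a small amount of real data. When data accumulate, positive results for regular models are due to Gerstgrasser et al. (2024), Dey and Donoho (2024), and Barzilai and Shamir (2025). Turgeman and Tirer (2026) study unconstrained Gaussians with accumulating fresh data. They find a change of convergence rate at synthetic fraction $1/2$, with consistency on both sides.

**Collapse in the Presence of Real Data.** The closest negative results are those of Barzilai and Shamir (2025). With accumulating data, they construct families for which maximum likelihood is consistent but retraining collapses. Collapse occurs after one step if the family may depend on $n$, and after an arbitrarily slowly growing number of steps otherwise. Their families have non-smooth likelihoods. In our setting each step is accurate at the parametric rate, and Proposition 1 rules out such sudden failures. Our collapse is the sum of order $n$ small steps, and its size, speed and critical dimension have matching upper bounds. Amin et al. (2026) prove limitations of empirical risk minimization in a different model of contamination.

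**Origins of the Tools.** Tracks are relatives of Whitney's (1935) arc of critical points on which a function is not constant. We build them with Assouad's (1983) embedding theorem. Sard-type conditions like the one behind Proposition 4 are standard in stochastic approximation (Benaïm, 1999), and Ríos-Zertuche (2022) uses a Whitney-type construction against the subgradient method. Extracting directed motion from unbiased noise is the principle of Brownian ratchets (Reimann, 2002). What is new here, to our knowledge, is a ratchet driven by exact maximum likelihood, together with tracks that attain the extremal error.

## 5 Conclusion and Open Questions

For Gaussian location models, the elementary bounds of Section 2.2 describe the true worst case, because independent sampling errors can accumulate as if they were chosen adversarially. The examples are designed to mark the limits of general theorems. Their constants are far too large for simulation, and we do not claim that practical architectures behave this way.

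Three questions remain open. What is the smallest ambient dimension $d$ in which divergence is possible for a given $\lambda>1$? Can the probability in Theorem 1 i) tend to one for a fixed model? Is there an analogous example for learners that follow gradients?

## A Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Comparing $\theta_0$ with $\theta^\star$, and $\theta_{t+1}$ with $\theta_t$, in (1) gives

$$|\theta_0-\bar x|\le\varepsilon+|\bar x|,\qquad |\theta_{t+1}-\bar x|^2\le|\theta_t-\bar x|^2+|\xi_t|^2/n.\tag{4}$$

Hence $\max_{s\le t}|\theta_s|\le\varepsilon+2|\bar x|+(\sum_{s<t}|\xi_s|^2/n)^{1/2}$. Take $L^2$ norms. ∎

**Proof of Proposition 2.** Put $\rho=m/(n+m)$, $\chi_0=\bar x$ and
$$\chi_{t+1}=\frac{n\bar x+\sqrt m\,\xi_t}{n+m}\sim\mathcal N\Big(0,\frac{I_d}{n+m}\Big).$$
By (1), $\theta_{t+1}$ is a point of $\Theta$ nearest to $y=\rho\theta_t+\chi_{t+1}$. Therefore

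$$|\theta_{t+1}|\le|y|+|y-\theta^\star|\le2|\rho\theta_t+\chi_{t+1}|+\varepsilon.\tag{5}$$

*i)* Iterating gives $|\theta_t|\le\sum_{s\le t}(2\rho)^{t-s}(\varepsilon+2|\chi_s|)$, and $(1-2\rho)^{-1}\le(1+\lambda)/(1-\lambda)$. Take
$$Z_t=(1-2\rho)\sum_{s\le t}(2\rho)^{t-s}\sqrt n\,|\chi_s|.$$
The weights sum to at most one, so $\mathbb EZ_t^2\le d$. The last claim follows from $\mathbb P(\sqrt n|\chi_s|>\sqrt d+a)\le e^{-a^2/2}$ and a union bound with failure probabilities $\delta/(s+2)^2$.

*ii)* Condition on a real sample with $\sqrt n|\bar x|\le B$, and let $v_t=\sqrt n(\theta_t-\bar x)$. By (4) and (5), $|v_0|\le B$ and
$$|v_{t+1}|-|v_t|\le D_t:=\min\Big(|\xi_t|,\frac{|\xi_t|^2}{2|v_t|}\Big),\qquad |v_{t+1}|\le|v_t+\xi_t|+3B.$$

Suppose $|v_t|\ge3B+2$. With a probability $p=p(B,d)>0$, the vector $\xi_t$ lies within distance $1$ of $-(3B+2)v_t/|v_t|$, and then $|v_{t+1}|\le|v_t|-1$. Thus
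$$\mathbb E\big[e^{|v_{t+1}|-|v_t|}\mid v_t\big]\le\mathbb E[e^{D_t}\mid v_t]-p(1-e^{-1}).$$
By dominated convergence, the right side is at most $1-p/2$ once $|v_t|$ exceeds a constant depending on $B$ and $d$. It follows that, for all $v_t$,
$$\mathbb E[e^{|v_{t+1}|}\mid v_t]\le(1-p/2)e^{|v_t|}+C(B,d).$$
So $\mathbb Ee^{|v_t|}$ is bounded in terms of $B$ and $d$. Choose $B$ with $\mathbb P(\sqrt n|\bar x|>B)\le\delta/2$ and apply Markov's inequality. ∎

## B Proof of Proposition 3

Assouad's theorem states that if $(Y,\mathrm{dist})$ is a doubling metric space, then $(Y,\mathrm{dist}^{1/2})$ has a bi-Lipschitz embedding into some $\mathbb R^k$. We use it only for the circle.

**Lemma B.1.** *There are a Euclidean unit sphere $S$ and an integer $A_0\ge1$ with the following property. For every nonempty open $U\subset S$ and every $K>0$, there are $F:\mathbb R\to U$ and $\tau_0>0$ such that*
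$$|F(a)-F(a')|^2\le K|a-a'|\ \text{ always},\qquad |F(a)-F(a')|^2\ge\frac K{A_0}|a-a'|\ \text{ if }|a-a'|\le\tau_0.$$

*Proof.* Embed $(\mathbb R/\mathbb Z,\mathrm{dist}^{1/2})$ in $\mathbb R^k$, and let $S$ be the unit sphere of $\mathbb R^{k+1}$. The set $U$ contains a $2$-bi-Lipschitz image of a small ball of $\mathbb R^k$. Shrink the embedding into that ball and compose. This gives $G:\mathbb R/\mathbb Z\to U$ whose squared distances lie between $K'\,\mathrm{dist}/A_0$ and $K'\,\mathrm{dist}$, for some $K'>0$ and an absolute $A_0$. Take $F(a)=G(Ka/K')$ and $\tau_0=K'/(2K)$. ∎

For unit vectors $\omega,\omega'$ and $x,x'>0$, we will repeatedly use

$$|\sqrt x\,\omega-\sqrt{x'}\,\omega'|^2=(\sqrt x-\sqrt{x'})^2+\sqrt{xx'}\,|\omega-\omega'|^2.\tag{6}$$

Both $(\sqrt x-\sqrt{x'})^2$ and $\sqrt{xx'}\,|\log(x/x')|$ are at most $|x-x'|$. The second quantity is asymptotic to $|x-x'|$ as $x/x'\to1$.

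**Lemma B.2.** *For every $\gamma\in(0,1)$ there are $A'<\infty$ and a curve $W$ on $[0,\infty)$, with values in a finite-dimensional space, such that*
$$|W(s)|^2=s,\qquad(1-\gamma)|s-s'|\le|W(s)-W(s')|^2\le A'|s-s'|.$$

*Proof.* Take $F$ and $\tau_0$ from Lemma B.1 with $U=S$ and $K=2A_0/\gamma$. The function $e^{-|\tau|/2}$ is the characteristic function of a Cauchy law. Approximating that law weakly by finitely supported laws gives probability weights $p_i$ and frequencies $f_i$ with
$$\sum_ip_i\cos(f_i\tau)\le e^{-\tau/2}+\gamma\tau_0/4\qquad(0\le\tau\le2/\gamma).$$
Let $H(a)=(\sqrt{p_i}\cos f_ia,\ \sqrt{p_i}\sin f_ia)_i$, and define the unit vector
$$\omega(a)=\big(\sqrt{1-\gamma/2}\,H(a),\ \sqrt{\gamma/2}\,F(a)\big).$$

We claim that, for $\tau=|a-a'|$,
$$\langle\omega(a),\omega(a')\rangle\le e^{-\tau/2}+\gamma\tau/2.$$

- If $\tau\le\tau_0$, then $|\omega(a)-\omega(a')|^2\ge\tau$, so the inner product is at most $1-\tau/2\le e^{-\tau/2}$.
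- If $\tau_0\le\tau\le2/\gamma$, it is at most $e^{-\tau/2}+\frac\gamma2(1-e^{-\tau/2})+\gamma\tau_0/4$, which gives the claim.
- If $\tau\ge2/\gamma$, the claimed bound exceeds $1$.

Set $W(0)=0$ and $W(s)=\sqrt s\,\omega(\log s)$. With $\tau=|\log(s/s')|$,
$$|W(s)-W(s')|^2\ge2\sqrt{ss'}\Big(\cosh\frac\tau2-e^{-\tau/2}-\frac{\gamma\tau}2\Big)\ge2\sqrt{ss'}\,(1-\gamma)\sinh\frac\tau2=(1-\gamma)|s-s'|.$$
Since $H$ is bounded and Lipschitz, $|\omega(a)-\omega(a')|^2\le C|a-a'|$. The upper bound follows from (6). ∎

**Proof of Proposition 3.** *i)* Take $\Gamma=(W/\sqrt{1-\gamma},\ \varepsilon)$. Its slope is $1/(1-\gamma)$, which is less than $\lambda$ for small $\gamma$.

*ii)* Choose $a\in(\frac{1-\lambda}2,\frac12)$ with $\varepsilon(1-a)/a>r$, and then $\gamma$ with $(1-2a)/(1-\gamma)<\lambda$. Put $y=s/(1+s)$ and $\Phi(s)=(W(s),s)/(1+s)$. Direct expansion gives
$$|\Phi(s)|^2=y,\qquad|\Phi(s)-\Phi(s')|^2=\frac{|W(s)-W(s')|^2}{(1+s)(1+s')},\qquad|y-y'|=\frac{|s-s'|}{(1+s)(1+s')}.$$
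Let $e$ be the last coordinate vector. Define $\Gamma=(\varepsilon/a)(\Phi-ae)$, parametrized by $x=(1-\gamma)(\varepsilon/a)^2y$. The distance bounds in (3) follow from Lemma B.2, and
$$|\Gamma|^2=\varepsilon^2+(\varepsilon/a)^2(1-2a)y=\varepsilon^2+\frac{1-2a}{1-\gamma}\,x.$$
As $y\to1$, $|\Gamma|\to\varepsilon(1-a)/a>r$. Stop the curve at a point of norm greater than $r$. ∎

## C The Ratchet

### C.1 Construction

Fix a track $\Gamma$ of slope $\kappa<\lambda$, and set
$$\eta=\frac{\lambda-\kappa}4,\qquad\kappa_1=\kappa+2\eta,\qquad\lambda_0=\kappa+3\eta,\qquad g=1-\frac{\kappa_1}{\lambda_0}>0.$$
Choose open sets $U_1,U_2,\dots\subset S$ that shrink to a point $F_\infty$, each at positive distance from the union of the others. Let $F_R:\mathbb R\to U_R$ be given by Lemma B.1 with $K=R^2/(100\eta)$. Put $P=800A_0+1$, and let $e_*$ and $(e_j)_{j\in\mathbb Z/P\mathbb Z}$ form an orthonormal basis of $\mathbb R^{P+1}$.

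Fix an integer $R\ge1$ and a scale $\ell\in\{1,\frac12,\frac14,\dots\}$. For each integer $j\ge R^4$ with $x=\ell^2j\in I$, define a point with four blocks,
$$a_j=\Big(\Gamma(x),\ \ \sqrt{\eta x}\,F_R(\log x),\ \ \sqrt{\eta x}\,(\cos j^{-1/4},\sin j^{-1/4}),\ \ \ell R(e_j+e_{j+1})\Big).$$
Regard $e_*$ and the $e_j$ as vectors of the fourth block. The *gate* and the *cluster* of index $j$ are
$$w_j=a_j+\ell R^{-2/3}e_{j-1},\qquad\mathcal C_j=\{w_j,\ a_j+\ell R^{-1/3}e_*,\ a_j-\ell R^{-1/3}e_*\}.$$
The union of these clusters is the *lane* $(R,\ell)$. Let $\Theta$ be the closure of the union of all lanes and of $\theta^\star=(\Gamma(0),0,0,0)$. The ambient dimension $d$ depends only on the track.

Every $\theta\in\Theta$ has first block $\Gamma(x)$ for some $x\in I$, and

$$|\theta|^2\ge\varepsilon^2+\kappa_1x,\qquad|\theta-\theta^\star|^2\le\max(1,A/\kappa)\,(|\theta|^2-\varepsilon^2).\tag{7}$$

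So $\theta^\star$ is the unique point of least norm. Since $\ell R\le\ell j^{1/4}=\ell^{1/2}x^{1/4}$, the model is compact when $I$ is.

**Hausdorff dimension.** Along a bounded sequence of distinct lane points we have $\ell\to0$, because $R^4\le j=x/\ell^2$. The fourth block then tends to zero, and so does $\sqrt x\,j^{-1/4}=\ell^{1/2}x^{1/4}$. Every accumulation point therefore lies on one of the curves
$$x\mapsto\big(\Gamma(x),\ \sqrt{\eta x}\,F_R(\log x),\ \sqrt{\eta x}\,(1,0),\ 0\big),\qquad R\in\{1,2,\dots,\infty\},$$
where $F_\infty$ is constant and each curve starts at $\theta^\star$. These curves are $\frac12$-Hölder by (6), so $\Theta$ has dimension at most $2$. Its projection on the first block is $\Gamma(I)$, which has dimension $2$ by (3). Hence $\Theta$ has dimension exactly $2$.

### C.2 Rescaling and Geometry

Let $n$ be large enough that $m/n\ge\lambda_0$. Put $\beta=n/m\in[1/\lambda,1/\lambda_0]$, so that $\beta\kappa_1\le1-g$. Choose the scale $\ell$ for which $\sigma=1/(\ell\sqrt m)\in(\frac12,1]$.

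In the rest of this appendix all points are divided by $\ell$ and keep their names. We write $u_t=\theta_t/\ell$. By (1), the successor $u^+$ of a state $u$ minimizes

$$Q(v)=\beta(|v|^2-|u|^2)+|v-u|^2-2\langle\zeta,v-u\rangle,\qquad\zeta=b+\sigma\xi,\quad b=\beta\bar x/\ell.\tag{8}$$

The vector $b$ has law $\mathcal N(0,\beta\sigma^2I_d)$. We condition on it and assume $|b|\le B$. Since $Q(u)=0$, a move to $v\ne u$ requires

$$\Big\langle\zeta,\frac{v-u}{|v-u|}\Big\rangle\ge T(v):=\frac{|v-u|^2+\beta(|v|^2-|u|^2)}{2|v-u|},\tag{9}$$

and in particular $|\zeta|\ge T(v)$.

We study the lane $(R,\ell)$, where $R$ is large in terms of the track, $\lambda$ and $B$. Its last index is $N=\lfloor X/\ell^2\rfloor$, or $N=\infty$ if $I$ is unbounded. Constants $c,C$ and $O(\cdot)$ may depend on the track, $\lambda$ and $B$. Constants $c_R,C_R$ may also depend on $R$. None depends on $n$ or on an index, and $o(1)$ refers to $R\to\infty$.

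The offsets within $\mathcal C_i$ are orthogonal to $a_i$, so

$$|v|^2=(\varepsilon/\ell)^2+\kappa_1i+2R^2+O(R^{-2/3})\qquad(v\in\mathcal C_i).\tag{10}$$

**Lemma C.1.** *For all indices $i,i'$ of the lane,*
$$|a_i-a_{i'}|\le3R\sqrt{|i-i'|},\qquad 2R^2\le|a_i-a_{i'}|^2\le2.02R^2\ \text{ if }|i-i'|=1.$$
*There are $C_1$, independent of $R$, and $j_0=j_0(R)\ge2R^4$ such that the following holds for $j\ge j_0$ and $u\in\mathcal C_j$.*

*i) If $k=|i-j|\ge2$ and $v\in\mathcal C_i$, then $|a_i-a_j|\ge2R$, $T(v)\ge0.99R$ and $\max(k,R^2\sqrt k)\le C_1T(v)^2$.*

*ii) If $v\in\Theta$ is outside the lane, then $T(v)\ge c_Rj^{1/4}\ge R$.*

*Proof.* Let $z_i$ denote the first three blocks of $a_i$. By (3), (6) and $|i^{-1/4}-i'^{-1/4}|^2\le|\log(i/i')|$,
$$|z_i-z_{i'}|^2\le(A+3\eta+R^2/100)|i-i'|\le R^2|i-i'|/50.$$
The fourth block adds at most $4R^2$ to the squared distance, and exactly $2R^2$ for consecutive indices. This proves the first display.

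*i)* The first block gives $|z_i-z_j|^2\ge k$. If $k\le R^4$ and $j_0$ is large, Lemma B.1 and (6) applied to the second block give
$$|z_i-z_j|^2\ge R^2k/(200A_0).$$
Thus $|a_i-a_j|^2\ge4R^2$: use the fourth block for $2\le k\le P-2$, the second for $P-1\le k\le R^4$, and the first for $k>R^4$.

Let $D=|v-u|=(1+o(1))|a_i-a_j|$. By (10), $\beta(|v|^2-|u|^2)\ge-(1-g)k-o(1)$. If $k\le R^4$, then $D^2\ge cR^2k$, and hence $T(v)\ge(1-o(1))D/2$. If $k>R^4$, then $D^2\ge(1-o(1))k$, so $T(v)\ge gD/3$, and also $k\ge R^2\sqrt k$. The claims follow in both cases.

*ii)* Let $v$ have track parameter $x=\ell^2y$, and put $D=|v-u|$. Then $D^2\ge|y-j|$. By (7) and (10),
$$T(v)\ge gD/2-CR^2/D.$$
It suffices to show $D\ge c_Rj^{1/4}$ and then enlarge $j_0$. The lane is closed, so by continuity we may assume that $v=\theta^\star$ or that $v$ lies in another lane $(R',\ell')$.

If $y\notin[j/2,2j]$, then $D^2\ge j/2$. Suppose instead that $y\in[j/2,2j]$. If $R'\ne R$, the second block gives $D^2\ge c_Rj$. If $R'=R$, then $\ell'\ne\ell$, and the index $j'=y(\ell/\ell')^2$ of $v$ is at least $2j$ or at most $j/2$. The angles in the third block then differ by at least $cj^{-1/4}$, so (6) gives $D^2\ge c\sqrt j$. ∎

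For $u\in\mathcal C_j$ and $v\in\mathcal C_{j\pm1}$, (10) gives $T(v)=|v-u|/2+O(1/R)\ge R/2$. Together with Lemma C.1, this shows that for $j\ge j_0$,

$$u\in\mathcal C_j\ \text{ and }\ |\zeta|<R/2\quad\Longrightarrow\quad u^+\in\mathcal C_j.\tag{11}$$

### C.3 Transition Probabilities

For $j<N$, put $\Delta_j=w_{j+1}-a_j$, $L_j=|\Delta_j|$, $\nu_j=\Delta_j/L_j$ and
$$\psi_j^\pm=\frac1R\exp\Big(-\frac{(L_j/2\mp\langle b,\nu_j\rangle)^2}{2\sigma^2}\Big).$$
The fourth block of $a_{j+1}-a_j$ is $R(e_{j+2}-e_j)$. Hence the offsets within $\mathcal C_j$ are orthogonal to both $a_{j+1}-a_j$ and $\Delta_j$, and

$$L_j^2=|a_{j+1}-a_j|^2-2R^{1/3}+R^{-4/3}.\tag{12}$$

**Lemma C.2.** *Let $j_0\le j<N$ and $u\in\mathcal C_j$.*

*i) $\mathbb P(u^+\in\mathcal C_{j+1})\ge c\psi_j^+$.*

*ii) $\mathbb P(u^+\in\mathcal C_{j-1})$ is at most $C\psi_{j-1}^-$ if $u=w_j$, and at most $o(1)\psi_{j-1}^-$ otherwise.*

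*iii) $\mathbb P(u^+=w_j)\le CR^{-1/3}$.*

*Proof.* *i)* Let $\zeta_\perp$ be the component of $\zeta$ orthogonal to $\nu_j$. For a constant $C'$, consider the event
$$L_j/2+C'/R\le\langle\zeta,\nu_j\rangle\le L_j/2+(C'+1)/R,\qquad|\zeta_\perp|\le B+2\sqrt d.$$
The two conditions are independent, and the second has probability at least $3/4$. Integrating the Gaussian density over the interval shows that the event has probability at least $c\psi_j^+$.

On this event $\zeta=(a_{j+1}-a_j)/2+O(1)$, so $|\zeta|\le0.72R$. By Lemma C.1, $u^+$ lies in $\mathcal C_{j-1}\cup\mathcal C_j\cup\mathcal C_{j+1}$. The same lemma gives
$$\langle a_{j+1}-a_j,\ a_{j-1}-a_j\rangle\le\tfrac12(2.02+2.02-4)R^2=0.02R^2,$$
because the fourth block alone makes $|a_{j+1}-a_{j-1}|^2\ge4R^2$. Hence $Q\ge1.98R^2-O(R)>0$ on $\mathcal C_{j-1}$.

For $v\in\mathcal C_j$, the vector $v-u$ is orthogonal to $\nu_j$ and has length $o(1)$, so $Q(v)\ge-1$. Finally, by the same orthogonality,
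$$Q(w_{j+1})=L_j^2-2L_j\langle\zeta,\nu_j\rangle+O(1)\le-2C'+O(1),$$
where the last $O(1)$ does not depend on $C'$. For large $C'$ this is less than $-1$, so $u^+\in\mathcal C_{j+1}$.

*ii)* For $v\in\mathcal C_{j-1}$, the unit vector in (9) is $-\nu_{j-1}+O(1/R)$. The left side of (9) is therefore Gaussian with mean $-\langle b,\nu_{j-1}\rangle+O(1/R)$ and variance $\sigma^2$. The right side is $|v-u|/2+O(1/R)$.

If $u=w_j$, then $|v-u|\ge L_{j-1}$. The bound $\mathbb P(\mathcal N(0,1)\ge a)\le e^{-a^2/2}/a$ gives probability at most $C\psi_{j-1}^-$ for each of the three points $v$.

If $u\ne w_j$, the offsets of both $u$ and $v$ are orthogonal to $a_j-a_{j-1}$. By (12), $|v-u|\ge|a_j-a_{j-1}|\ge L_{j-1}+cR^{-2/3}$. The tail bound gains a factor $e^{-cR^{1/3}}$.

*iii)* Put $y=u+\zeta-a_j$. For $a_j+z\in\mathcal C_j$, we have $Q(a_j+z)=(1+\beta)|z|^2-2\langle y,z\rangle$ up to a term independent of $z$. If the gate is at least as good as both other points, then
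$$|\langle y,e_*\rangle|\le R^{-1/3}\Big(\frac{1+\beta}2+|\langle y,e_{j-1}\rangle|\Big).$$
These two coordinates of $y$ are independent Gaussians with variance $\sigma^2\in(\frac14,1]$ and means bounded by $B+1$. The first has a bounded density, so conditioning on the second gives the claim. ∎

### C.4 Drift and Transport

The fixed real sample biases individual moves by factors as large as $e^{CR}$. These factors telescope along the lane, and the following function absorbs them. Let $h=1/(100C_1)$ and
$$\pi_j=\exp\big(-hj-\langle b,a_j-a_{R^4}\rangle/\sigma^2\big),\qquad q_j=\pi_j/\psi_j^+\quad(j<N).$$
If $N<\infty$, put $q_N=\pi_N$. If $N=\infty$, read $\pi_N$ as $0$. For a constant $M$ chosen below, define
$$f(u)=\sum_{i=j}^Nq_i+M\pi_j\mathbf 1\{u=w_j\}\quad\text{for }u\in\mathcal C_j,$$
and set $f=0$ outside the lane. Lemma C.1 and (12) give

$$\big|\log(\pi_i/\pi_j)+h(i-j)\big|\le CR\sqrt{|i-j|},\qquad1\le q_j/\pi_j\le e^{0.51R^2/(2\sigma^2)}.\tag{13}$$

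In particular, $|\log\pi_j+hj|\le C_R\sqrt j$, and $\pi_j\le f\le C_R\pi_j$ on $\mathcal C_j$.

**Lemma C.3.** *For suitable $M$ and large $R$, there is $s>0$, independent of $n$, such that*
$$\mathbb Ef(u^+)\le e^{-hs}f(u)+C_R\pi_N\qquad(u\in\mathcal C_j,\ j\ge j_0).$$

*Proof.* Leaving the lane decreases $f$. Next consider a jump to $\mathcal C_i$ with $k=|i-j|\ge2$. It requires $|\zeta|\ge0.99R$ and $\max(k,R^2\sqrt k)\le C_1|\zeta|^2$. By (13), it increases $f$ by at most
$$\pi_j\,(k+M)\,e^{hk+CR\sqrt k}\,e^{0.51R^2/(2\sigma^2)}\le\pi_j\,e^{0.02|\zeta|^2}\,e^{0.51R^2/(2\sigma^2)}.$$
Since $d$ and $B$ are fixed and $\sigma\le1$, integration of the Gaussian density gives, for large $R$,
$$\mathbb E\big[e^{0.02|\zeta|^2};\ |\zeta|\ge0.99R\big]\le e^{-0.9R^2/(2\sigma^2)}.$$
All such jumps therefore contribute at most $o(1)\pi_j$ to $\mathbb Ef(u^+)-f(u)$. For $j=N$ this proves the lemma, because $f\le C_R\pi_N$ on $\mathcal C_{N-1}\cup\mathcal C_N$.

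Let $j<N$. The remaining event is $u^+\in\mathcal C_{j-1}\cup\mathcal C_j\cup\mathcal C_{j+1}$, which has probability $1-o(1)$ by (11). On this event, there are three contributions.

- Forward moves decrease the sum in $f$ by $q_j$. By Lemma C.2 i), they contribute at most $-c\pi_j$.
- Backward moves increase the sum by $q_{j-1}$, and
$$q_{j-1}\psi_{j-1}^-=\pi_{j-1}e^{-\langle b,\Delta_{j-1}\rangle/\sigma^2}=\pi_j\,e^{h-\langle b,w_j-a_j\rangle/\sigma^2}\le C\pi_j.$$
By Lemma C.2 ii), they contribute at most $C_2\pi_j$ if $u=w_j$, and $o(1)\pi_j$ otherwise. Here $C_2$ does not depend on $R$ or $M$.
- By Lemma C.2 iii), (11) and (13), the gate term of $f(u^+)$ has expectation at most $M\pi_j(CR^{-1/3}+e^{CR-cR^2})=o(1)\pi_j$.

Subtracting the gate term of $f(u)$, we obtain
$$\mathbb Ef(u^+)-f(u)\le\begin{cases}(-c+o(1))\,\pi_j,&u\ne w_j,\\ (C_2-M+o(1))\,\pi_j,&u=w_j.\end{cases}$$
Take $M=C_2+1$ and then $R$ large. Since $f(u)\le C_R\pi_j$, we get $\mathbb Ef(u^+)\le(1-c_R)f(u)$. ∎

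From now on $R=R(B)$ is fixed.

**Lemma C.4.** *For every $\delta>0$ there is $j_1\ge j_0$, independent of $n$, with the following property. Start the chain in $\mathcal C_j$, where $j_1\le j\le N$, and put $y_t=\min(j+st,N)$. With probability at least $1-\delta$, for every $t\le e^{N^{1/3}}$ the state $u_t$ lies in the lane and has index at least $y_t-y_t^{2/3}$. If $N=\infty$, this holds for all $t$.*

*Proof.* Let $\tau$ be the first time at which the property fails. For large $j_1$, the index at each time $t<\tau$ is at least $y_t/2\ge j_0$. Iterating Lemma C.3 gives
$$\mathbb E[f(u_t);\ \tau\ge t]\le e^{-hst}f(u_0)+C_R\pi_N\le C_R\,e^{-hy_t+C_R\sqrt{y_t}}.$$
The last step uses $j\le y_t\le N$ and the fact that $-hy+C_R\sqrt y$ decreases for $y\ge j_1$.

At a lane point of index less than $y_t-y_t^{2/3}$, we have $f\ge\exp(-hy_t+hy_t^{2/3}-C_R\sqrt{y_t})$. By Markov's inequality, the probability that $\tau=t$ and $u_t$ is in the lane is at most $C_R\exp(-hy_t^{2/3}+C_R\sqrt{y_t})$.

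By Lemma C.1 ii), leaving the lane at time $t=\tau$ requires $|\zeta|\ge c_Ry_{t-1}^{1/4}$. Combining the two cases gives $\mathbb P(\tau=t)\le C_Re^{-c_R\sqrt{y_{t-1}}}$. The total failure probability is therefore at most
$$C_R\sum_{t\ge0}e^{-c_R\sqrt{j_1+st}}+C_R\,e^{N^{1/3}-c_R\sqrt N},$$
where the second term is absent if $N=\infty$. Since $N\ge j_1$, this is at most $\delta$ for large $j_1$. ∎

**Entering the lane.** Up to an additive constant, $Q(v)=\beta|v|^2+|v-(u+\zeta)|^2$. Its minimizers depend only on $u+\zeta$. So (11) implies that, for any state $u$, any $j\ge j_0$ and any $u'\in\mathcal C_j$,

$$\mathbb P(u^+\in\mathcal C_j)\ge\mathbb P(|u+\zeta-u'|\le1).\tag{14}$$

The right side has a positive lower bound that depends only on $B$, $d$ and an upper bound for $|u-u'|$.

Points outside the lane were used only through Lemma C.1 ii). Lemmas C.2–C.4 and (14) therefore hold for any model that contains the lane and satisfies that estimate.

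## D Proofs of Theorems 1 and 2

In this appendix $\theta_t$ and $\theta^\star$ are in the original units. From $|\theta_0-\bar x|\le|\theta^\star-\bar x|$ we get $|\theta_0|^2-\varepsilon^2\le2|\bar x|\,|\theta_0-\theta^\star|$. Combining this with (7) and (10) gives

$$|u_0-\theta^\star/\ell|\le C|b|,\qquad|v-\theta^\star/\ell|\le C_R\sqrt j\quad\text{for rescaled }v\in\mathcal C_j.\tag{15}$$

Take $B=1$ and $\delta=1/2$ in Appendix C. The probability of $|b|\le1$ is bounded below uniformly in $n$. By (14) and (15), so is the conditional probability of $u_1\in\mathcal C_{j_1}$, provided $N\ge j_1$. We obtain the following statement.

**(★)** With probability at least some $c>0$ independent of $n$, we have $u_1\in\mathcal C_{j_1}$, and the conclusion of Lemma C.4 holds for the chain $(u_{t+1})_{t\ge0}$.

**Proof of Theorem 1.** Proposition 2 shows that $\mathcal E$ is at most the value in Table 1. Let $r\ge0$ be smaller than that value. Proposition 3 gives a track on some $[0,X]$ with slope $\kappa<\lambda$ and $\varepsilon^2+\kappa X>r^2$; when $\lambda>1$, truncate the infinite track. Let $\Theta$ be the model of Appendix C.1. Then $N$ is of order $n$, and $\ell^2N\to X$.

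*i)* On the event (★), the index of $u_t$ is at least $N-N^{2/3}$ whenever $1+N/s\le t\le e^{N^{1/3}}$. For large $n$, this implies
$$|\theta_t|^2\ge\varepsilon^2+\kappa\ell^2(N-N^{2/3})>r^2.$$
This proves i). It also shows $\mathcal E(\lambda,\varepsilon)\ge r$, which establishes Table 1.

*ii)* Choose $B$ such that $\mathbb P(|b|>B)\le\delta/3$ for all large $n$. Take $R=R(B)$, and take $j_1$ from Lemma C.4 with failure probability $\delta/3$. Let $\Theta_n$ consist of $\theta^\star$ and the lane $(R,\ell)$. It has at most $3N+1$ points.

Suppose $|b|\le B$. By (14) and (15), from $\theta^\star$ or from any cluster of index less than $j_1$, the chain enters $\mathcal C_{j_1}$ in one step with probability bounded below. Hence there is $t_0$, independent of $n$, such that it reaches an index at least $j_1$ by time $t_0$ with probability at least $1-\delta/3$. Apply Lemma C.4 at the first such time and conclude as in i). ∎

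**Proof of Theorem 2.** Use the infinite track of Proposition 3 i) with $\varepsilon=0$, and let $\Theta$ be the model of Appendix C.1. Choose $n_0$ so that $m/n\ge\lambda_0$ for $n\ge n_0$.

*i)* Fix $n$ and the real sample, and apply Appendix C with some $B\ge|b|$. The required lane belongs to $\Theta$, since $\Theta$ contains lanes for every $R$. Let $\mathcal D$ be the event $|\theta_t|\to\infty$, and let $(\mathcal F_t)$ be the filtration of the chain. By (14) and Lemma C.4, for every $r$ there is $p_r>0$ such that
$$\mathbb P(\mathcal D\mid\mathcal F_t)\ge p_r\quad\text{on }\{|\theta_t|\le r\}.$$
Outside $\mathcal D$, the chain visits some ball infinitely often, so these conditional probabilities do not tend to zero. By Lévy's zero–one law, they converge almost surely to $\mathbf 1_{\mathcal D}$. Hence $\mathbb P(\mathcal D)=1$.

*ii)* On the event (★), the index of $u_t$ is at least $(j_1+s(t-1))/2$ for all $t\ge1$. Since $\ell^2\ge1/(\lambda n)$, (7) gives $|\theta_t|^2\ge ct/n$. The upper bound on the expectation is Proposition 1.

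*iii)* In the enlarged model, $\theta^\star=0$ is an interior point and $\nabla_\theta^2\log p_\theta(x)=-I_d$. This gives Assumptions 1 and 2 of Bertrand et al.

Their Assumption 3 asks that, near $\theta^\star$, the finite-sample and infinite-sample updates differ by $O(\sqrt{\log(C/\delta)/n})$ with probability $1-\delta$. For $|\theta_t|\le1$, the infinite-sample update is $\lambda\theta_t/(1+\lambda)$, which is within $1/n$ of $\rho\theta_t$. The point $\rho\theta_t$ belongs to the model, and $\theta_{t+1}$ is a model point nearest to $\rho\theta_t+\chi_{t+1}$. The two updates therefore differ by at most $2|\chi_{t+1}|+1/n$, and the Gaussian tail bound gives the assumption.

It remains to check Lemma C.1 ii) for the added points. Fix $n$. Uniformly over rescaled points $|v|\le1/\ell$,
$$T(v)/|u|\longrightarrow(1-\beta)/2\qquad\text{as }|u|\to\infty.$$
The limit is positive because $\lambda_0>\kappa>1$. As $|u|^2\ge\kappa_1j$ on $\mathcal C_j$, the estimate holds after enlarging $j_0$, which may now depend on $n$. The proof of i) then applies unchanged. Finally, (14) and Lemma C.4 give $\liminf_t|\theta_t|^2/t>0$ with positive probability. ∎

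## E Proof of Proposition 4

Let $\mathrm{Fix}$ be the set of points of $\Theta$ that satisfy (2). For $\theta,\theta'\in\mathrm{Fix}$,
$$\big||\theta|^2-|\theta'|^2\big|\le\lambda|\theta-\theta'|^2.$$
If $\Theta$ has zero two-dimensional Hausdorff measure, it follows that $\{|\theta|^2:\theta\in\mathrm{Fix}\}$ has Lebesgue measure zero. If $\Theta$ is a smooth submanifold, the points of $\mathrm{Fix}$ are critical points of $|\theta|^2$ on $\Theta$, and Sard's theorem gives the same conclusion. In either case, choose $r'\in(\varepsilon,r)$ that is not the norm of a point of $\mathrm{Fix}$.

We claim that there is $\eta>0$ such that, whenever $|m/n-\lambda|$, $|\bar x|$ and $|\xi_t|/\sqrt m$ are all at most $\eta$,
$$|\theta_t|\le r'\quad\Longrightarrow\quad|\theta_{t+1}|\le r'.$$
Otherwise, take counterexamples with $\eta\to0$. They are bounded by (5), so a subsequence converges to a pair $\theta,\theta'\in\Theta$ with $|\theta|\le r'\le|\theta'|$, where $\theta'$ minimizes $|\cdot|^2+\lambda|\cdot-\theta|^2$ on $\Theta$. Comparing $\theta'$ with $\theta$ gives
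$$|\theta'|^2+\lambda|\theta'-\theta|^2\le|\theta|^2.$$
This forces $\theta'=\theta$. Thus $\theta\in\mathrm{Fix}$ and $|\theta|=r'$, a contradiction.

Decrease $\eta$ so that $\varepsilon+2\eta\le r'$. Then $|\bar x|\le\eta$ also implies $|\theta_0|\le r'$. For large $n$,
$$\mathbb P\Big(\max_{t\le e^{cn}}|\theta_t|>r\Big)\le\mathbb P(|\bar x|>\eta)+e^{cn}\,\mathbb P(|\xi_0|>\eta\sqrt m).$$
Both probabilities on the right decay exponentially in $n$, so the sum is at most $e^{-cn}$ when $c$ is small enough. ∎
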